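# The Minimax Variance-Aware Regret of Contextual Dueling Bandits: Less Noise Can Cost More

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-aware bounds for dueling bandits are motivated by the expectation that reliable comparisons make learning easy, with regret $\tilde O(d)$ in the deterministic limit. We show that this expectation fails when arm sets change over time, and we determine the correct rate. Suppose utilities are linear in a fixed dimension $d\ge2$ and the comparison in round $t$ is perturbed by latent noise of a known scale $\sigma_t$. For every sequence $\sigma_1,\dots,\sigma_T$, the minimax regret is
$$\tilde\Theta\Big(1+\sqrt{\textstyle\sum_{t}\sigma_t^2}+Q^{\frac{d}{2d+2}}\Big),$$
where $Q$ is the largest $k$ such that at least $k$ rounds have $\sigma_t\le k^{-1/(d+1)}$. The result covers the Bradley–Terry–Luce and Thurstone models and does not involve the minimum slope of the link. Deterministic comparisons thus have regret $\tilde\Theta(T^{d/(2d+2)})$. Regret is also not monotone in the noise: a suitable positive noise level lowers it to $\tilde\Theta(T^{d/(2d+4)})$.

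## 1 Introduction

The effect of noise on linear bandits with numerical rewards is well understood. If the reward variances sum to $V$, regret $\tilde O(d\sqrt V+d)$ is achievable (Zhou and Gu, 2022; Zhao et al., 2023), and the leading term is necessary (He and Gu, 2025).

In dueling bandits (Yue et al., 2012), the agent plays two arms and learns only which one won. Di et al. (2024) brought variance awareness to this setting. For a known link whose slope lies in $[\kappa,L]$, they proved the bound
$$\tilde O\Big(\frac d\kappa\sqrt{\textstyle\sum_t v_t}+d\Big(\frac{L^2}{\kappa^2}+\frac1\kappa\Big)\Big),\tag{1}$$
where $v_t$ is the variance of the $t$-th binary outcome. They interpret it as giving regret $\tilde O(d)$ for deterministic comparisons.

However, (1) does not reach that limit. Comparisons become reliable when the link approaches a step function, and then $\kappa$ tends to zero. For logistic noise of scale $\sigma$, the factor $1/\kappa$ is exponential in $1/\sigma$. The underlying question therefore remains:

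> *How does the best achievable regret depend on the noise in the comparisons, all the way down to zero noise?*

We answer it in every fixed dimension, up to logarithmic factors. Our contributions are as follows.

- We characterize the minimax regret for **every sequence of noise levels**. Besides the square root of the total variance, it contains a term that grows with the number of nearly deterministic rounds.
- For **deterministic comparisons** the regret is $\tilde\Theta(T^{d/(2d+2)})$. Even with $d=2$ and two arms per round it is $\Omega(T^{1/3})$, so no algorithm achieves $\tilde O(d)$.
- At a constant noise level, the regret is flat, then **decreases polynomially as the noise grows**, and only then increases.
- The upper bound is attained by a new algorithm, `AuditDB`. It occasionally tests comparisons that it expects to be one-sided. A packing argument for spherical caps bounds the number of tests and produces the exponent.

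**Notation.** We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, $(a)_+=\max\{a,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The constant $C$ depends only on the link and may change from line to line. In statements about fixed $d$, the symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log T$ that may depend on $d$. Throughout,
$$\rho=\frac{d}{2d+2}.$$

## 2 Related Work

**Dueling Bandits.** Saha (2021) and Bengs et al. (2022) obtained $\sqrt T$ regret for linear utilities. Di et al. (2024) is the closest work to ours. We use its model, its regret and its symmetric rule for selecting two arms. Di et al. (2025), Ben Yahmed et al. (2026) and Zhang et al. (2026) study how to weaken the dependence on the slope of the link. To our knowledge, the rate in fixed dimension as the noise vanishes has not been determined before.

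**Variance-Aware Bandits.** For numerical rewards, Zhou and Gu (2022) treat revealed variances and Zhao et al. (2023) treat hidden ones. Both downweight uncertain samples, as we do. Jia et al. (2024) prove lower bounds under a variance budget, and He and Gu (2025) prove them for general variance sequences.

**Learning with Costly Feedback.** Noiseless contextual recommendation has regret $O(d\log T)$ (Gollapudi et al., 2021), but there feedback arrives in every round. A dueling agent that plays one arm twice learns nothing. This resembles apple tasting (Helmbold et al., 2000), from which we borrow random testing and the block structure of the lower bound. Noise is known to help parameter estimation from one-bit data (e.g., Davenport et al., 2014). Here it helps even though the agent only needs to rank the arms.

## 3 Problem Setup

Let $d,T\ge2$. The environment fixes an unknown $\theta^*\in\mathbb B$ and noise levels $\sigma_1,\dots,\sigma_T\in[0,1]$. In round $t$ it reveals $\sigma_t$ and a finite nonempty set $\mathcal A_t\subset\mathbb B$, which may depend on the past. The agent picks $x_t,y_t\in\mathcal A_t$, possibly equal. With $z_t=x_t-y_t$, it observes $o_t\in\{0,1\}$, whose conditional mean is $\mu_{\sigma_t}(\langle\theta^*,z_t\rangle)$. Here
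$$\mu_\sigma(u)=\mu(u/\sigma)\quad(\sigma>0),\qquad \mu_0(u)=\mathbb 1\{u>0\}+\tfrac12\mathbb 1\{u=0\}.$$
Equivalently, noise with distribution function $\mu$ is multiplied by $\sigma_t$ and added to the utility difference. For constant $\sigma_t=\sigma>0$, this is the model of Di et al. (2024) with the known link $\mu_\sigma$.

**Assumption 3.1.** The known link $\mu:\mathbb R\to(0,1)$ is differentiable, satisfies $\mu(u)+\mu(-u)=1$, and obeys $\mu(1-\mu)\le\dot\mu\le L_\mu$.

The standard logistic, Gaussian and Laplace distribution functions satisfy this assumption. Its first inequality says that the log-odds of $\mu$ have slope at least one. In particular, $\mu(-u)\le e^{-u}$ for $u\ge0$.

The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big[\max_{x\in\mathcal A_t}\langle\theta^*,x\rangle-\tfrac12\langle\theta^*,x_t+y_t\rangle\Big].$$
Let $\mathfrak R(\sigma_{1:T})$ be the infimum, over randomized algorithms, of the worst-case expected regret over $\theta^*$ and the arm sets.

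**Definition 3.2.** For $K\ge1$, let $Q_t(K)$ be the largest integer $k\ge1$ such that at least $k$ of $\sigma_1,\dots,\sigma_t$ are at most $Kk^{-1/(d+1)}$. Set $Q_t(K)=0$ if there is no such $k$. The *quiet count* is $Q=Q_T(1)$, and the *total variance* is $V=\sum_t\sigma_t^2$.

## 4 Algorithm

### 4.1 Overview of the Algorithm

The parameters are
$$\eta=\tfrac1{30},\qquad \beta^2=10d\log T,\qquad c_\mu=\min\{\mu(-6),\ \mu(5)-\mu(2)\},\qquad \Gamma=720\beta^2/c_\mu^2,$$
$$M=\lceil120\Gamma\beta^2/c_\mu\rceil,\qquad K=324\Gamma,\qquad \alpha_t=\min\{\tfrac12,\ \Gamma(1+Q_t(K))^{-\rho}\}.$$
Thus $\Gamma\le Cd\log T$ and $M\le C\Gamma^2$.

The algorithm maintains an estimate $\hat\theta_t\in\mathbb B$ and a matrix $\Sigma_t$. They give each vector $z$ a *predicted margin* and a *width*:
$$b_t(z)=\langle\hat\theta_t,z\rangle,\qquad w_t(z)=\beta\|z\|_{\Sigma_t^{-1}}.$$

---

**Algorithm 1 (`AuditDB`).** Initialize $\hat\theta_1=0$ and $\Sigma_1=I$. In round $t$:

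1. **Exploration.** If some pair of arms has a difference $z$ with $w_t(z)\ge\sigma_t+1/T$ and $0\le b_t(z)\le5\sigma_t+w_t(z)/\Gamma$, play that pair and go to Line 5.
2. **Blocks.** Let $h_t=5\sigma_t+1/(\Gamma T)$. For $j=0,1,\dots$, let the *leader* $c_j$ maximize $b_t$ among the remaining arms. Remove the block $\mathcal B_j$ of remaining arms $x$ with $b_t(c_j-x)<h_t$. Stop when no arm remains. The *steps* are $s_j=c_{j-1}-c_j$ for $j\ge1$.
3. **Audit.** Select at most one step, taking $s_j$ with probability $\alpha_t\min\{b_t(s_j),r_t(s_j)\}$, where $r_t$ is defined in (3). If $s_j$ is selected, play $(c_{j-1},c_j)$ and go to Line 5.
4. **Exploitation.** Play a maximizer of $b_t(x+y)+w_t(x-y)$ over $x,y\in\mathcal B_0$.
5. **Update.** Observe $o_t$ and apply (2).

---

The probabilities in Line 3 sum to at most one, because $\sum_jb_t(s_j)\le2$ by telescoping. Line 4 is the symmetric rule of Di et al. (2024), restricted to the top block.

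### 4.2 Weighted Online Newton Estimator

Abbreviate $b_t=b_t(z_t)$ and $w_t=w_t(z_t)$. Let $\tilde b_t=\min\{b_t,5\sigma_t\}$ in exploration rounds and $\tilde b_t=b_t$ otherwise. Put $\hat p_t=\mu_{\sigma_t}(\tilde b_t)$ and $\nu_t=\sigma_t+w_t+1/T$. The update is
$$g_t=\frac{\eta(\hat p_t-o_t)}{\nu_t}z_t,\qquad \Sigma_{t+1}=\Sigma_t+g_tg_t^\top,\qquad \hat\theta_{t+1}=\arg\min_{\theta\in\mathbb B}\big\|\theta-\hat\theta_t+\Sigma_{t+1}^{-1}g_t\big\|_{\Sigma_{t+1}}.\tag{2}$$
This is an online Newton step (Hazan et al., 2007), a method used for generalized linear bandits by Jun et al. (2017). Dividing by $\nu_t$ keeps it stable at every noise level, including zero.

### 4.3 Risk-Based Auditing

We will show that, with high probability, at most $M$ audits have true margin below $2\sigma_t$. Accordingly, let $\mathcal W_t$ be the set of $\theta\in\mathbb B$ such that

- $\|\theta-\hat\theta_t\|_{\Sigma_t}\le\beta$, and
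- $\langle\theta,z_i\rangle<2\sigma_i$ for at most $M$ audit rounds $i<t$.

This set is compact. The *risk* of a step $s$ is
$$r_t(s)=\max_{\theta\in\mathcal W_t}(\sigma_t-\langle\theta,s\rangle)_+,\tag{3}$$
with $r_t=0$ if $\mathcal W_t$ is empty. Evaluating (3) reduces to $O(t^d)$ convex programs, which is polynomial for fixed $d$.

The two thresholds explain why noise helps. A parameter can trigger an audit only if its margin is below $\sigma_t$. The audit then counts against every parameter whose margin is below $2\sigma_t$. Each audit therefore reaches at least $\sigma_t$ beyond the parameter that triggered it.

## 5 Main Results

### 5.1 Matching Variance-Aware Regret Bounds

**Theorem 5.1 (Upper bound).** Under Assumption 3.1, for every noise sequence, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le Cd\sqrt V\log T+(Cd\log T)^{d/2+6}(1+Q)^{\rho}.\tag{4}$$
It also satisfies
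$$\mathbb E\,\mathrm{Regret}(T)\le Cd\,(\sqrt V+T^\rho)\log^{12}T.\tag{5}$$

**Theorem 5.2 (Lower bound).** Under Assumption 3.1, for every noise sequence,
$$\mathfrak R(\sigma_{1:T})\ge\max\Big\{1,\ \frac{\sqrt V}{64L_\mu},\ \frac{Q^\rho}{8\,(48d\log 8T)^{d/2}}\Big\}.$$
If all $\sigma_t=0$, then $\mathfrak R(\sigma_{1:T})\ge T^\rho/(512d)$. These bounds hold with at most two arms per round, even if all arm sets and noise levels are announced in advance.

**Corollary 5.3.** For fixed $d\ge2$, uniformly over noise sequences,
$$\mathfrak R(\sigma_{1:T})=\tilde\Theta\big(1+\sqrt V+Q^{\rho}\big).$$
For constant noise $\sigma$, we have $Q=\min\{T,\lfloor\sigma^{-(d+1)}\rfloor\}$, with $Q=T$ at $\sigma=0$. This gives three regimes:

| Noise level | Minimax regret |
|---|---|
| $0\le\sigma\le T^{-1/(d+1)}$ | $\tilde\Theta(T^{d/(2d+2)})$ |
| $T^{-1/(d+1)}\le\sigma\le T^{-1/(d+2)}$ | $\tilde\Theta(\sigma^{-d/2})$ |
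| $T^{-1/(d+2)}\le\sigma\le1$ | $\tilde\Theta(\sigma\sqrt T)$ |

For example, when $d=2$ the regret is of order $T^{1/3}$ without noise and $T^{1/4}$ at $\sigma=T^{-1/4}$, up to logarithms.

**Remark 5.4.** The deterministic lower bound does not depend on how a duel of an arm against itself is resolved. It therefore holds when every outcome variance $v_t$ is zero. No bound of the form $f(d)\,\mathrm{polylog}(T)\,(1+\sqrt{\sum_tv_t})$ can then be valid. This rules out the deterministic interpretation of (1). It does not contradict (1) itself, which assumes $\kappa>0$.

**Remark 5.5.** For logistic noise of scale $\sigma$, the slope at the $t$-th duel is $v_t/\sigma$. Hence $v_t/\kappa^2\ge\sigma^2/v_t\ge4\sigma^2$. Our term $d\sqrt V$ is thus never larger than the leading term of (1).

Algorithm 1 uses the current noise level. The next result shows that the rates of Corollary 5.3 cannot all be attained without it.

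**Proposition 5.6.** Suppose an algorithm is not told the noise level. If its worst-case expected regret is at most $R\in[1,T/9]$ at some constant level $\sigma\le1/(2\log8T)$, then its worst-case expected regret at level zero is $\Omega\big(T/(dR^{1+2/d})\big)$.

In particular, for fixed $d$, such an algorithm that is optimal at $\sigma=T^{-1/(d+2)}$ has regret $\tilde\Omega(\sqrt T)$ at $\sigma=0$.

### 5.2 Proof Sketch of Theorems 5.1 and 5.2

Fix $d$ and ignore logarithms. A determinant potential bounds the number of exploration rounds by $\tilde O(1)$. It also bounds the regret within the top block by $\tilde O(\sqrt V)$.

If a noticeably better arm lies outside the top block, some step has a small true margin. Auditing that step improves the estimator, and this can happen only $\tilde O(1)$ times. The audit probabilities therefore limit this part of the regret to $\tilde O(1/\alpha_T)$.

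It remains to count the audits. Call $(r_t(s)+\sigma_t)/b_t(s)$ the *depth* of a step, and take $\varepsilon\approx Q^{-1/(d+1)}$. Audits of depth at most $\varepsilon$ occur only in quiet rounds, and number about $\alpha_T\varepsilon Q$. Cap packing shows that deeper audits number $\tilde O(\varepsilon^{-d/2})$. With $\alpha_T\approx Q^{-\rho}$, all three terms are of order $Q^\rho$.

For the lower bound, we construct $N\approx\varepsilon^{-d/2}$ comparisons and present each for $Q/N$ rounds. Any one of them could be reversed by a margin $\varepsilon$ without affecting the earlier ones. Testing them all costs about $N$, and missing a reversal costs about $\varepsilon Q/N$.

## 6 Conclusion

We determined how the minimax regret of contextual dueling bandits depends on the noise sequence in every fixed dimension. Noise makes close arms harder to separate, but it also warns the agent when an apparently safe comparison is about to reverse. The two effects produce the two terms in the rate.

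Our bounds match only up to factors $(d\log T)^{O(d)}$, and we do not determine the best dependence on $d$ in the second term. Other questions left open are the rate for i.i.d. arm sets, and whether $\tilde O(\sqrt V+T^\rho)$ is achievable with hidden noise levels.

## A Proof of Theorem 5.1

Write $\bar Q=Q_T(K)$, $u_t=\langle\theta^*,z_t\rangle$ and $p_t=\mu_{\sigma_t}(u_t)$. Define
$$D_t=\|\hat\theta_t-\theta^*\|_{\Sigma_t}^2,\qquad m_t=\eta(\hat p_t-p_t)\frac{\tilde b_t-u_t}{\nu_t}.$$
Monotonicity of the link gives $m_t\ge0$. Let
$$\mathcal E_t=\Big\{D_{t'}+\sum_{i<t'}m_i\le\beta^2\text{ for all }t'\le t\Big\}.$$
These events decrease with $t$, and $\mathcal E_t$ is determined before round $t$. On $\mathcal E_t$, Cauchy–Schwarz gives
$$|\langle\theta^*,z\rangle-b_t(z)|\le w_t(z)\quad\text{for all }z.\tag{6}$$
Set $G_t=0$ in exploration rounds. In other rounds, set $G_t=\sum_j(\sigma_t-\langle\theta^*,s_j\rangle)_+$, summing over the steps of that round.

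We use five lemmas, proved in Section B.

**Lemma A.1.** Suppose $t$ is not an exploration round. Any arms $x,y$ in the same block satisfy $w_t(x-y)\le\sigma_t+1/T$. Every step $s$ satisfies $\max\{w_t(s),\sigma_t+1/T\}\le\Gamma b_t(s)$.

**Lemma A.2.** There are at most $C\Gamma^2$ exploration rounds. The sum of $w_t$ over exploitation rounds is at most $2+C\Gamma\sqrt V$.

**Lemma A.3.** $\mathbb P(\mathcal E_T)\ge1-1/T$.

**Lemma A.4.** $\mathbb E\sum_t\mathbb 1_{\mathcal E_t}G_t\le2M/\alpha_T$.

**Lemma A.5.** Let $N_{\rm aud}$ count the audit rounds $t$ in which $\mathcal E_t$ holds. Then $\mathbb E N_{\rm aud}\le C\Gamma^6(1+\bar Q)^\rho$.

*Proof of Theorem 5.1.* Consider an exploitation round in which $\mathcal E_t$ holds. Let $x^*$ be a best arm of $\mathcal A_t$ and $x^\circ$ a best arm of $\mathcal B_0$, both under $\theta^*$.

First compare $x^*$ with $x^\circ$. Suppose $x^*\in\mathcal B_k$ with $k\ge1$. Since $b_t(x^*-c_k)\le0$, Lemma A.1 and (6) give $\langle\theta^*,x^*-c_k\rangle\le\sigma_t+1/T$. Therefore
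$$\langle\theta^*,x^*-x^\circ\rangle\le\langle\theta^*,x^*-c_0\rangle\le\frac1T+\sigma_t-\sum_{j=1}^k\langle\theta^*,s_j\rangle\le\frac1T+G_t.$$
If $x^*\in\mathcal B_0$, the left side is zero and the same bound holds.

Next compare $x^\circ$ with the played pair, following Di et al. (2024). The pair $(x^\circ,x_t)$ was available in Line 4, so $w_t(x^\circ-x_t)\le b_t(y_t-x^\circ)+w_t$. By (6),
$$\langle\theta^*,x^\circ-x_t\rangle\le b_t(y_t-x_t)+w_t.$$
Average this with the same inequality for $y_t$. The regret of the round is then at most $w_t+G_t+1/T$.

Every round has regret at most $2$. Lemmas A.2–A.4 and the bound $1/\alpha_T\le2+(1+\bar Q)^\rho/\Gamma$ now yield
$$\mathbb E\,\mathrm{Regret}(T)\le C\Gamma\sqrt V+C\Gamma^2+C\Gamma(1+\bar Q)^\rho+2\,\mathbb EN_{\rm aud}.\tag{7}$$

To prove (4), let $k=\lfloor\bar Q/K^{d+1}\rfloor$. If $k\ge1$, at least $\bar Q\ge k$ rounds have noise at most $K\bar Q^{-1/(d+1)}\le k^{-1/(d+1)}$. Hence $Q\ge k$ in all cases, so $\bar Q\le K^{d+1}(1+Q)$ and
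$$(1+\bar Q)^\rho\le2K^{d/2}(1+Q)^\rho.$$
Substituting this and Lemma A.5 into (7) gives (4).

To prove (5), suppose first that $d\le\log T$. Then $\Gamma\le C\log^2T$, and (5) follows from (7), Lemma A.5 and $\bar Q\le T$.

If $d>\log T$, then $T^{1/(d+1)}\le e\le K$, so $Q_t(K)=t$ for all $t$. Consequently
$$\mathbb EN_{\rm aud}\le\sum_t2\alpha_t\le4\Gamma T^{1-\rho}\le4e\Gamma T^\rho.$$
The regret is at most $2T$, so the term $\Gamma^2$ in (7) may be replaced by $\min\{\Gamma^2,T\}\le\Gamma\sqrt T\le2\Gamma T^\rho$. This gives (5). ∎

## B Proof of Lemmas in Section A

### B.1 Proof of Lemma A.1

The test in Line 1 failed. Thus every arm difference $z$ with $b_t(z)\ge0$ satisfies
$$w_t(z)\le\max\{\sigma_t+1/T,\ \Gamma(b_t(z)-5\sigma_t)\}.$$
Within a block, orient the pair so that $0\le b_t(z)<h_t$. The second entry of the maximum is then below $1/T$. For a step, $b_t(s)\ge h_t$ implies $\Gamma b_t(s)\ge\sigma_t+1/T$, and both claims follow. ∎

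### B.2 Proof of Lemma A.2

Let $\ell_t=\|g_t\|^2_{\Sigma_{t+1}^{-1}}=1-\det\Sigma_t/\det\Sigma_{t+1}$. Since $\|g_t\|\le T$,
$$\sum_t\ell_t\le\log\det\Sigma_{T+1}\le d\log(1+T^3)\le4d\log T.\tag{8}$$
We also have $\|g_t\|_{\Sigma_t^{-1}}\le\eta/\beta\le1$. The Sherman–Morrison formula therefore gives
$$\ell_t\ge\tfrac12\|g_t\|^2_{\Sigma_t^{-1}}=\frac{\eta^2(\hat p_t-o_t)^2w_t^2}{2\beta^2\nu_t^2}.\tag{9}$$

In an exploration round, $\hat p_t\in[\frac12,\mu(5)]$ and $w_t\ge\nu_t/2$. Hence
$$\ell_t\ge\frac{\eta^2c_\mu^2}{8\beta^2}=\frac{3\eta}\Gamma.\tag{10}$$
With (8), this proves the first claim.

In an exploitation round with $\sigma_t<1/T$, Lemma A.1 gives $w_t\le2/T$. These rounds contribute at most $2$. In every other exploitation round, $|b_t|\le h_t\le6\sigma_t$ and $\nu_t\le4\sigma_t$. In particular $|\hat p_t-o_t|\ge c_\mu$. By (8) and (9), the sum of $w_t^2/\sigma_t^2$ over those rounds is at most $C\Gamma^2$. Cauchy–Schwarz finishes the proof. ∎

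### B.3 Proof of Lemma A.3

Let $f(y)=y^2-2y$, and define
$$Y_t=\langle g_t,\hat\theta_t-\theta^*\rangle=\eta(\hat p_t-o_t)\frac{b_t-u_t}{\nu_t},\qquad \tilde Y_t=\eta(\hat p_t-o_t)\frac{\tilde b_t-u_t}{\nu_t}.$$
Projection onto $\mathbb B$ does not increase the $\Sigma_{t+1}$-distance to $\theta^*$. Expanding the square in (2) gives $D_{t+1}\le D_t+f(Y_t)+\ell_t$.

Outside exploration rounds, $Y_t=\tilde Y_t$. In exploration rounds, $|b_t-\tilde b_t|\le w_t/\Gamma$, so $|Y_t-\tilde Y_t|\le\eta/\Gamma$. On $\mathcal E_t$, (6) gives $|\tilde b_t-u_t|\le2\nu_t$ and $|Y_t|,|\tilde Y_t|\le2\eta$. The function $f$ is $3$-Lipschitz on this range. By (10), on $\mathcal E_t$ we obtain
$$D_{t+1}\le D_t+f(\tilde Y_t)+2\ell_t.\tag{11}$$

Let $\mathbb E_t$ condition on everything before $o_t$ is drawn, including the played pair. Then $\mathbb E_t\tilde Y_t=m_t$. On $\mathcal E_t$, Lemma D.1 gives $\mathbb E_t\tilde Y_t^2\le5\eta m_t$. Moreover $|f(\tilde Y_t)|\le1$ and $f(\tilde Y_t)^2\le5\tilde Y_t^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
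$$\mathbb E_te^{f(\tilde Y_t)}\le1-2m_t+6\,\mathbb E_t\tilde Y_t^2\le1-m_t\le e^{-m_t}.$$
Hence $\exp\big(\sum_{i\le t}\mathbb 1_{\mathcal E_i}(f(\tilde Y_i)+m_i)\big)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it never exceeds $T$, except with probability at most $1/T$.

Assume it never exceeds $T$. The event $\mathcal E_1$ holds because $D_1\le1$. If $\mathcal E_t$ holds, summing (11) and using (8) gives
$$D_{t+1}+\sum_{i\le t}m_i\le1+\log T+8d\log T\le\beta^2.$$
So $\mathcal E_{t+1}$ holds, and the lemma follows by induction. ∎

### B.4 Proof of Lemma A.4

Let $X_t=(b_t-u_t)/b_t$ if $t$ is an audit round with $u_t\le2\sigma_t$, and let $X_t=0$ otherwise.

In a round of the first kind, $b_t>5\sigma_t$. Therefore $X_t\ge1/2$ and $\hat p_t-p_t\ge c_\mu$. The latter also holds when $\sigma_t=0$, since then $\hat p_t=1$ and $p_t\le1/2$. Lemma A.1 gives $\nu_t\le2\Gamma b_t$. Hence, in every round,
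$$m_t\ge\frac{c_\mu X_t}{60\Gamma}.$$

On $\mathcal E_t$, it follows that $\sum_{i<t}X_i\le M/2$. At most $M$ earlier audits can therefore have $u_i<2\sigma_i$, which shows that $\theta^*\in\mathcal W_t$. On the same event, $X_t\le\Gamma\le M/2$ by (6) and Lemma A.1. Applying these bounds at the last $t$ for which $\mathcal E_t$ holds gives
$$\sum_t\mathbb 1_{\mathcal E_t}X_t\le M.\tag{12}$$

Now fix a non-exploration round on $\mathcal E_t$. Consider a step $s$ with $u=\langle\theta^*,s\rangle<\sigma_t$, and put $b=b_t(s)$. Since $\theta^*\in\mathcal W_t$, we have $r_t(s)\ge\sigma_t-u$. Also $b-u\ge\max\{\sigma_t-u,\ b/2\}$. Whichever term attains the minimum below,
$$\min\{b,r_t(s)\}\cdot\frac{b-u}b\ge\frac{\sigma_t-u}2.$$
Summing over such steps, the expectation of $X_t$ over the draw in Line 3 is at least $\alpha_tG_t/2\ge\alpha_TG_t/2$. Taking expectations in (12) proves the lemma. ∎

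### B.5 Proof of Lemma A.5

Put $\varepsilon=\frac K2(1+\bar Q)^{-1/(d+1)}$. Call a step *shallow* if $r_t(s)+\sigma_t\le\varepsilon b_t(s)$, and *deep* otherwise.

**Shallow audits.** A shallow step can exist only if $\sigma_t\le2\varepsilon=K(1+\bar Q)^{-1/(d+1)}$. By maximality of $\bar Q$, there are at most $\bar Q$ such rounds. At the $i$-th of them, $Q_t(K)\ge i$. The probability of a shallow audit in that round is thus at most
$$\alpha_t\varepsilon\sum_jb_t(s_j)\le2\varepsilon\Gamma i^{-\rho}.$$
Since $1-\rho-\frac1{d+1}=\rho$, the expected number of shallow audits is at most
$$4\varepsilon\Gamma\bar Q^{1-\rho}\le C\Gamma^2(1+\bar Q)^\rho.$$

**Deep audits.** We bound their number on every sample path. Divide time into epochs on which $\lfloor\log_2\det\Sigma_t\rfloor$ is constant. By (8), there are at most $\beta^2$ epochs.

Fix an epoch starting at $t_0$. Within it, $\Sigma_{t_0}\preceq\Sigma_t\preceq2\Sigma_{t_0}$, so $w_t(\cdot)\le w_{t_0}(\cdot)\le\sqrt2\,w_t(\cdot)$. Let $S$ be the symmetric positive definite matrix with
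$$\|Sa\|^2=\langle\theta^*,a\rangle^2+w_{t_0}(a)^2\quad\text{for all }a.$$

Consider a deep audit $t$ in this epoch for which $\mathcal E_t$ holds. It was selected with positive probability, so $r_t(z_t)>0$. Let $\vartheta_t\in\mathcal W_t$ attain (3), and set
$$a_t=\frac{z_t}{b_t},\qquad\tau_t=\frac{2\sigma_t}{b_t},\qquad\delta_t=\frac{r_t(z_t)+\sigma_t}{b_t}.$$
Then $\langle\vartheta_t,a_t\rangle=\tau_t-\delta_t$ and $\delta_t\ge\max\{\varepsilon,\tau_t/2\}$.

By Lemma A.1 and (6), $w_t(a_t)\le\Gamma$ and $|\langle\theta^*,a_t\rangle|\le2\Gamma$. Hence $\|Sa_t\|\le3\Gamma$. Both $\vartheta_t$ and $\theta^*$ lie in the confidence ellipsoid, so for every $a$,
$$|\langle\vartheta_t,a\rangle|\le|\langle\theta^*,a\rangle|+2w_t(a)\le3\|Sa\|.$$
Hence $\|S^{-1}\vartheta_t\|\le3$.

Join two of these audits $i<t$ if $\langle\vartheta_t,a_i\rangle<\tau_i$. By the definition of $\mathcal W_t$, each audit has at most $M$ earlier neighbors. Greedy coloring splits the audits into $M+1$ independent sets, as in eluder-dimension arguments (Russo and Van Roy, 2013).

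Apply Lemma D.2 to each independent set, using the vectors $S^{-1}\vartheta_t/3$ and $Sa_t/(3\Gamma)$ and dividing $\tau_t,\delta_t$ by $9\Gamma$. Its parameter is
$$\epsilon=\frac{\varepsilon}{9\Gamma}=18(1+\bar Q)^{-1/(d+1)}.$$
Each independent set therefore has size at most $Cd^2\log(2+dT)(1+\bar Q)^\rho\le C\Gamma^3(1+\bar Q)^\rho$. Multiplying by $\beta^2(M+1)\le C\Gamma^3$ completes the proof. ∎

## C Proof of the Lower Bounds

### C.1 A Sequence of Reversible Comparisons

**Lemma C.1.** Let $k\ge1$ be an integer and $\gamma=1/(12dk^2)$. There are $\theta_0,\dots,\theta_{k^d}\in\mathbb B$ and $a_1,\dots,a_{k^d}\in\mathbb B$ such that, for all $j\ge1$,
$$\langle\theta_0,a_j\rangle=\tfrac12,\qquad\langle\theta_j,a_j\rangle=-\gamma,\qquad\langle\theta_j,a_i\rangle\ge\gamma\quad(1\le i<j).$$

*Proof.* Index the vectors by $(l,v)\in[k^2]\times[k]^{d-2}$ in lexicographic order. The coordinate $v$ is absent when $d=2$. With $q=1/(dk^2)$, define $\theta_0=(0,1,0,\dots,0)$ and
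$$\theta_{l,v}=\tfrac13\big(1,\ q(\|v\|^2+l),\ -2\sqrt q\,v\big),\qquad a_{l,v}=\tfrac12\big(q(\|v\|^2-l-\tfrac12),\ 1,\ \sqrt q\,v\big).$$
These vectors lie in $\mathbb B$, because $q\|v\|^2\le(d-2)/d$ and $ql\le1/d$. Direct multiplication gives
$$\langle\theta_{l,v},a_{l',v'}\rangle=2\gamma\big(\|v-v'\|^2+l-l'-\tfrac12\big).$$
This equals $-\gamma$ when the indices agree. If $(l',v')$ precedes $(l,v)$, then $\|v-v'\|^2+l-l'$ is a positive integer, so the product is at least $\gamma$. ∎

**Lemma C.2.** Let $N\le k^d$ and $n$ be positive integers. Suppose at least $Nn$ rounds have $\sigma_t\le\gamma/\log8T$. There are fixed arm sets on which every algorithm has expected regret at least $N/8$ under $\theta_0$, or at least $3n\gamma/8$ under some $\theta_j$.

*Proof.* Split $Nn$ of these rounds, in time order, into $N$ groups of size $n$. Offer $\{0,a_j\}$ in group $j$, and offer $\{0\}$ in all other rounds. Let $F_j$ be the event that the agent plays $(a_j,a_j)$ throughout group $j$.

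Under $\theta_0$, any other pair in group $j$ costs at least $1/4$. If $\mathbb P_{\theta_0}(F_j)\le1/2$ for all $j$, the expected regret is at least $N/8$.

Otherwise, choose $j$ with $\mathbb P_{\theta_0}(F_j)>1/2$. For $i<j$, arm $0$ beats $a_i$ with probability at most $\mu(-\log8T)\le1/(8T)$, under both $\theta_0$ and $\theta_j$. The two runs can therefore be coupled to agree up to the start of group $j$, except with probability at most $1/8$.

A duel of an arm against itself has the same law under every parameter. The coupled runs thus continue to agree as long as only such duels are played. Hence $\mathbb P_{\theta_j}(F_j)\ge3/8$. On $F_j$, the regret under $\theta_j$ is at least $n\gamma$. ∎

### C.2 Proof of Theorem 5.2

**The constant term.** Offer $\{e_1,-e_1\}$ in the first round, and choose $\theta^*=\pm e_1$ uniformly. The expected regret of that round is one.

**The variance term.** Assume $V>0$. Offer $\{0,\Delta_te_1\}$ with $\Delta_t=\sigma_t^2/(16L_\mu\sqrt V)$, and consider $\theta^*=\pm e_1$. We have $\Delta_t\le1$ because $L_\mu\ge1/4$.

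In a duel of distinct arms, the two winning probabilities are $\frac12\pm\xi_t$, where $\xi_t\le\sigma_t/(16\sqrt V)\le1/16$. Their Kullback–Leibler divergence is at most $4\xi_t^2/(\frac14-\xi_t^2)\le17\xi_t^2$. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation distance $1/2$.

For any pair played in round $t$, the regrets under the two parameters are nonnegative and sum to $\Delta_t$. The two expected regrets therefore sum to at least $\frac12\sum_t\Delta_t=\sqrt V/(32L_\mu)$. One of them is at least $\sqrt V/(64L_\mu)$.

**The quiet term.** Let $\lambda=12d\log8T$ and $k=\lfloor Q^{1/(2d+2)}/\sqrt\lambda\rfloor$. If $k=0$, then $Q^\rho<\lambda^{d/2}$ and the constant term suffices.

Otherwise, take $N=k^d$ and $n=\lfloor Q/N\rfloor$. At least $Q$ rounds have
$$\sigma_t\le Q^{-1/(d+1)}\le\frac1{\lambda k^2}=\frac{\gamma}{\log8T}.$$
Moreover $Q\ge(\lambda k^2)^{d+1}\ge N^2/\gamma$, so $n\gamma\ge N/2$. Lemma C.2 gives regret at least $N/8\ge Q^\rho/(8(4\lambda)^{d/2})$.

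**Deterministic comparisons.** Take $k=\lceil T^{1/(2d+2)}\rceil$, $N=\lceil T^\rho\rceil$ and $n=\lfloor T/N\rfloor$. Then $N\le\min\{k^d,T\}$, $n\ge T^{1-\rho}/4$ and $\gamma\ge T^{-1/(d+1)}/(48d)$. Lemma C.2 gives regret at least $T^\rho/(512d)$. ∎

### C.3 Proof of Proposition 5.6

Take $N=\lfloor8R\rfloor+1\le9R$, $k=\lceil N^{1/d}\rceil$ and $n=\lfloor T/N\rfloor$. Repeat the proof of Lemma C.2 with noise $\sigma$ under $\theta_0$ and noise zero under each $\theta_j$.

The coupling remains valid. The agent does not see the noise level, and arm $0$ wins under $\theta_0$ with probability at most $\mu_\sigma(-1/2)\le1/(8T)$. Since $N/8>R$, the second alternative of the lemma must hold. It gives regret at least
$$\frac{3n\gamma}8\ge\frac{T}{256\,dN^{1+2/d}}=\Omega\Big(\frac T{dR^{1+2/d}}\Big).\qquad∎$$

## D Auxiliary Lemmas

**Lemma D.1.** Let $\nu>0$ and $0\le\sigma\le\nu$. Suppose $x=(b-u)/\nu$ satisfies $|x|\le2$. Put $\hat p=\mu_\sigma(b)$ and $p=\mu_\sigma(u)$, and let $o\sim\mathrm{Bernoulli}(p)$. Then
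$$\mathbb E(\hat p-o)^2x^2\le5(\hat p-p)x.$$

*Proof.* The case $x=0$ is trivial, and by symmetry we may assume $x>0$. We claim that $p(1-p)x\le3(\hat p-p)$.

If $\sigma>0$, the log-odds of $\hat p$ exceed those of $p$ by some $y\ge(b-u)/\sigma\ge x$. Therefore
$$\hat p-p=\hat p(1-p)(1-e^{-y})\ge p(1-p)\,x/3.$$
If $\sigma=0$, then either $p(1-p)=0$, or $u=0$ and $\hat p-p=1/2$. The claim holds in both cases.

Finally, $\mathbb E(\hat p-o)^2=(\hat p-p)^2+p(1-p)$ and $(\hat p-p)^2x\le2(\hat p-p)$. Adding the two bounds and multiplying by $x$ proves the lemma. ∎

The next proof enlarges points to unit balls, a device familiar from the approximation of convex bodies (Dudley, 1974).

**Lemma D.2 (Cap packing).** Let $\epsilon>0$ and $v_1,\dots,v_m,a_1,\dots,a_m\in\mathbb B$. Suppose $\tau_i\ge0$ and $\delta_i\ge\max\{\epsilon,\tau_i/2\}$ satisfy
$$\langle v_i,a_i\rangle\le\tau_i-\delta_i,\qquad\langle v_j,a_i\rangle\ge\tau_i\quad(i<j).$$
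Then $m\le1+Cd^2\log(2+d/\epsilon)\,(18/\epsilon)^{d/2}$ for an absolute constant $C$.

*Proof.* The hypotheses imply $\|v_i-v_j\|\ge\epsilon$ for $i\ne j$. We may therefore assume $\epsilon\le2$. At most one point has norm below $\epsilon/2$, and we discard it.

*Reduction to a hyperplane.* Classify each remaining point by the position and sign of a coordinate of largest absolute value, and by the integer $l\ge0$ with
$$(4/5)^{l+1}<\|v_i\|_\infty\le(4/5)^l.$$
Since $\|v_i\|_\infty\ge\epsilon/(2\sqrt d)$, there are at most $Cd\log(2+d/\epsilon)$ classes.

Fix one class. Choose $\lambda_i\in[1,5/4]$ so that $v_i'=\lambda_iv_i$ has $\|v_i'\|_\infty=(4/5)^l$. The points $v_i'$ lie in a common affine hyperplane $H$ of dimension $n=d-1$. For $i<j$ in the class,
$$\langle v_j',a_i\rangle\ge\tau_i,\qquad\langle v_i',a_i\rangle\le\tfrac54\tau_i-\delta_i\le\tau_i-\tfrac\epsilon2.$$
So each $v_i'$ is at distance at least $h=\epsilon/2\le1$ from the convex hull of the later points of its class.

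*Disjoint caps.* Work inside $H$. Let $u_i$ be the unit vector pointing from the nearest point of that hull to $v_i'$. For the last point, take any unit vector parallel to $H$. Then $\langle v_i'-v_j',u_i\rangle\ge h$ for all later $j$. The cap
$$\{x\in H:\ \|x-v_i'\|\le1,\ \langle x-v_i',u_i\rangle>1-h\}$$
therefore misses the unit ball around every later point. In particular, the caps are pairwise disjoint.

Let $\omega_n$ be the volume of the unit ball of $\mathbb R^n$, with $\omega_0=1$. Up to a null set, each cap contains a cone of height $h$ and base radius $\sqrt h$. Its volume is thus at least $h^{d/2}\omega_{n-1}/n$. All caps lie in one $n$-dimensional ball of radius $3$, whose volume is at most $2\cdot3^n\omega_{n-1}$. The class therefore has at most
$$2n3^nh^{-d/2}\le d\,(18/\epsilon)^{d/2}$$
points. Summing over the classes proves the lemma. ∎
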